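# A short proof of the asymptotic normality of the recursive kernel regression estimate under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{(X_k,Y_k)\}$, $k\ge1$, be a strictly stationary, $\alpha$-mixing sequence in $\mathbb R^d\times\mathbb R$ with $\mathscr E|Y_1|^{2+\delta}<\infty$ for some $\delta>0$. Under conditions on the densities, the kernel, the bandwidths and the mixing rate, Roussas and Tran (1992) showed that a recursive kernel estimate of the regression function is jointly asymptotically normal at finitely many distinct points. We give a short proof of their theorem which uses neither blocks nor truncation of the responses. Dependence is handled by one telescoping identity for characteristic functions and one application of Davydov's covariance inequality. No assumption is added. Their condition on block lengths is weakened to $nb_n^d\to\infty$, where $b_n$ is the bandwidth, and their condition on truncated moments is dropped.

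*AMS subject classifications.* Primary 62G08, 62G20; secondary 60F05, 62M09.

*Key words and phrases.* Recursive kernel estimate, regression, strong mixing, joint asymptotic normality, characteristic function.

## 1. Introduction and statement of the problem

Let $\{(X_k,Y_k)\}$, $k\ge1$, be a strictly stationary sequence of random variables (r.v.'s) with values in $\mathbb R^d\times\mathbb R$, and suppose that $X_1$ has a probability density function (p.d.f.) $f$. The object to be estimated is $m(x)=\mathscr E(Y_1\mid X_1=x)$. Given a p.d.f. $K$ on $\mathbb R^d$ and positive bandwidths $b_k$, set

$$K_k(x)=\frac1{b_k^{d}}K\Big(\frac{x-X_k}{b_k}\Big),\qquad \hat f_n(x)=\frac1n\sum_{k=1}^nK_k(x),\qquad \hat m_n(x)=\frac{\sum_{k=1}^nY_kK_k(x)}{\sum_{k=1}^nK_k(x)},\tag{1.1}$$

with $0/0=0$. Each observation keeps its own bandwidth, so both sums can be updated as the data arrive. The problem is to find the limit law of $(nb_n^d)^{1/2}[\hat m_n(x)-m(x)]$, jointly at several points $x$.

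Roussas and Tran (1992), referred to below as RT, solved this problem under strong mixing in three stages. For bounded responses they use large and small blocks, three covariance lemmas and the inequality of Volkonskii and Rozanov (1959). They then reach unbounded responses by truncation and an iterated limit. Finally, they revisit both stages for several points. Amiri (2012) treats a wider family of recursive estimates under an exponential moment condition, again by blocks and truncation. Blocks remain in use in recent work on kernel regression, such as Schafgans and Zinde-Walsh (2026).

It is known that blocks can be avoided through Lindeberg's method; see Rio (1995), Dedecker (1998), Coulon-Prieur and Doukhan (2000) and Neumann (2013). El Machkouri (2011) treats kernel density estimates for mixing random fields in this way, and El Machkouri and Reding (2021) obtain central limit theorems for recursive estimates on such fields. In its usual form, Lindeberg's method introduces auxiliary Gaussian variables and requires separate dependence estimates for the first- and second-order terms of a Taylor expansion.

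The work closest in method to this note is that of Bardet, Doukhan, Lang and Ragache (2008). Their Lemma 3 reduces the central limit theorem for centered variables $\xi_k$, with partial sums $S_k$, to a Lyapunov condition and a bound on $\sum_k|\operatorname{cov}(e^{itS_{k-1}},e^{it\xi_k})|$. They apply it to the nonrecursive density estimate with a Lipschitz kernel, under weak dependence conditions other than mixing.

Lemma 3.1 below is built from known ideas, and no priority is claimed for it. It starts from the covariances just mentioned and splits the function of the past into its increments, as in the Rio–Dedecker method. The resulting sum over pairs resembles the inequality of Newman (1980). The comparison law is the classical accompanying law [Gnedenko and Kolmogorov (1954)]. The division of the pairs into short and long lags is that of Masry (1986) and RT.

The contribution here is to show that this elementary inequality yields the whole theorem of RT at once. The summands are left uncentered and are dominated by a single nonnegative sequence. One covariance estimate then covers the numerator and the denominator of $\hat m_n$, bounded and unbounded responses, and any finite number of points. There are no auxiliary independent or Gaussian variables, the variance of the sum is never computed, and no central limit theorem is quoted. Apart from basic facts about convergence in distribution, the only result used without proof is Davydov's inequality (3.6), which RT use as well.

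Section 2 lists the assumptions and states the theorem, and Section 3 proves it. Some moment calculations, which do not involve mixing, are carried out in the Appendix. Throughout, $i=\sqrt{-1}$, and $C$ denotes a finite constant which may change from line to line but does not depend on $j$, $k$ or $n$.

## 2. Assumptions and statement of the main result

For $l\ge1$, let $\alpha(l)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $j\ge1$, $A\in\sigma\{(X_k,Y_k):k\le j\}$ and $B\in\sigma\{(X_k,Y_k):k\ge j+l\}$. Our assumptions are labeled B.1–B.5, to distinguish them from Assumptions A.1–A.5 of RT.

**Assumption B.1.**

(i) The sequence $\{(X_k,Y_k)\}$ is strictly stationary and $\alpha(l)\to0$.

(ii) $\mathscr E|Y_1|^{2+\delta}<\infty$ for some $\delta>0$.

**Assumption B.2.**

(i) For $j\ne k$, the vector $(X_j,Y_j,X_k,Y_k)$ has a p.d.f., and the conditional p.d.f. of $(X_j,X_k)$ given $(Y_j,Y_k)$ is bounded by $C$.

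(ii) The following functions are finite on $\mathbb R^d$:

$$w(x)=\int yf_{X_1,Y_1}(x,y)\,dy,\qquad v(x)=\int y^2f_{X_1,Y_1}(x,y)\,dy,\qquad h(x)=\int|y|^{2+\delta}f_{X_1,Y_1}(x,y)\,dy.$$

(iii) The second-order partial derivatives of $f$ and $w$ exist and are continuous and bounded.

**Assumption B.3.**

(i) $K$ is a bounded p.d.f., and $\|u\|^dK(u)\to0$ as $\|u\|\to\infty$.

(ii) $\int\|u\|^2K(u)\,du<\infty$ and $\int uK(u)\,du=0$.

**Assumption B.4.**

(i) $b_n\downarrow0$ and $nb_n^d\to\infty$.

(ii) $n^{-1}\sum_{k=1}^n(b_n/b_k)^d\to\theta_d$.

(iii) $nb_n^{d+4}\to0$ and $\sum_{k=1}^n(b_k/b_n)^2=O(n)$.

**Assumption B.5.** With $\gamma=2/(2+\delta)$, there are positive numbers $c_n\to\infty$ such that

$$c_nb_n^d\to0\qquad\text{and}\qquad b_n^{-(1-\gamma)d}\sum_{l\ge c_n}\alpha^{1-\gamma}(l)\to0.$$

**Remark 2.1.** These conditions follow from the hypotheses of each of Theorems 2.1–2.3 of RT.

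- B.1 is their A.1(i)–(iii).
- B.2 is their A.2(i), (ii) and (v)–(vii).
- B.3 is their A.3, and B.5 is their A.5(i).
- B.4 is their A.4 together with $nb_n^d\to\infty$. The latter follows from the requirement $p^2/(nb_n^d)\to0$ in their A.5(ii), since the block length $p$ is at least 1.

RT state A.4(ii) with an exponent $\lambda d$, for some $\lambda\in[1,3)$, while their limiting variance involves the case $\lambda=1$. Section A.3 of the Appendix shows that nothing is lost by taking $\lambda=1$.

As in RT, $m(x)$ denotes $w(x)/f(x)$ whenever $f(x)>0$. Normal laws are allowed to be degenerate.

**Theorem 2.1.** *Suppose that Assumptions* B.1–B.5 *hold. Let $N\ge1$, and let $x_1,\dots,x_N$ be distinct points at which $v$ and $h$ are continuous and $f$ is positive. Then*

$$(nb_n^d)^{1/2}\big(\hat m_n(x_1)-m(x_1),\dots,\hat m_n(x_N)-m(x_N)\big)\to_d\mathcal N\big(0,\operatorname{diag}(\sigma^2(x_1),\dots,\sigma^2(x_N))\big),$$

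*where*

$$\sigma^2(x)=\frac{f(x)v(x)-w^2(x)}{f^3(x)}\,\theta_d\int K^2(u)\,du.$$

By Remark 2.1, the case $N=1$ contains Theorems 2.1 and 2.2 of RT, and the case $N\ge2$ contains their Theorem 2.3.

**Remark 2.2.** The block condition A.5(ii) of RT excludes some rates which are allowed here. Suppose that $d=\delta=2$, $b_n=n^{-2/5}$, and $\alpha(l)$ is of exact order $l^{-4}$. Then B.4 holds, and so does B.5 with $c_n=n^{3/5}$. RT need block lengths $p,q$ such that, with $r=\lfloor n/(p+q)\rfloor\ge1$,

$$qr/n\to0,\qquad p^2/(nb_n^d)\to0,\qquad r\alpha(q)\to0.$$

The first two requirements force $q=o(p)$ and $p=o(n^{1/10})$. Then $r\alpha(q)\ge C^{-1}np^{-5}\to\infty$, so the third fails.

## 3. Proof of Theorem 2.1

Write $a_n=(b_n^d/n)^{1/2}$ and $m_\nu=m(x_\nu)$. On the event $\hat f_n(x_\nu)>0$, (1.1) gives

$$(nb_n^d)^{1/2}[\hat m_n(x_\nu)-m_\nu]=\frac{a_n}{\hat f_n(x_\nu)}\sum_{k=1}^n(Y_k-m_\nu)K_k(x_\nu).$$

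Fix arbitrary real numbers $t_1,\dots,t_N$, and set

$$U_k=\sum_{\nu=1}^Nt_\nu(Y_k-m_\nu)K_k(x_\nu),\qquad V=\sum_{\nu=1}^Nt_\nu^2\Big[v(x_\nu)-\frac{w^2(x_\nu)}{f(x_\nu)}\Big]\int K^2(u)\,du.$$

By the Cramér–Wold device and Slutsky's theorem, it suffices to prove that

$$a_n\sum_{k=1}^nU_k\to_d\mathcal N(0,\theta_dV),\tag{3.1}$$

$$\hat f_n(x_\nu)\to f(x_\nu)\quad\text{in probability},\qquad \nu=1,\dots,N.\tag{3.2}$$

Both $|U_k|$ and $K_k(x_\nu)$ are bounded by a constant multiple of

$$W_k=(1+|Y_k|)\sum_{\nu=1}^NK_k(x_\nu).$$

Direct calculation (see Section A.1) shows that

$$\mathscr EW_k^s\le Cb_k^{-(s-1)d}\quad(1\le s\le2+\delta),\qquad \mathscr E(W_jW_k)\le C\quad(j\ne k).\tag{3.3}$$

Also (see Section A.2), with limits taken as $k\to\infty$,

$$\mathscr EK_k(x_\nu)\to f(x_\nu),\qquad|\mathscr EU_k|\le Cb_k^2,\qquad b_k^d\,\mathscr EU_k^2\to V.\tag{3.4}$$

### 3.1. A limit theorem for sums dominated by the $W_k$'s

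For complex r.v.'s $F$ and $G$, write $\operatorname{cov}(F,G)=\mathscr E(FG)-\mathscr EF\,\mathscr EG$.

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_n$ be any real r.v.'s. Put $S_0=0$, $S_k=\xi_1+\dots+\xi_k$, $D_k=e^{i\xi_k}-1$ and $z_k=\mathscr ED_k$. Then*

$$\Big|\mathscr Ee^{iS_n}-\exp\Big(\sum_{k=1}^nz_k\Big)\Big|\le\sum_{1\le j<k\le n}\big|\operatorname{cov}(e^{iS_{j-1}}D_j,D_k)\big|+\frac12\sum_{k=1}^n|z_k|^2.\tag{3.5}$$

*Proof.* Let $\varphi_k=\mathscr Ee^{iS_k}$ and $\psi_k=\exp(z_1+\dots+z_k)$, so that $\varphi_0=\psi_0=1$. We have $e^{iS_k}-e^{iS_{k-1}}=e^{iS_{k-1}}D_k$, and hence $e^{iS_{k-1}}=1+\sum_{j<k}e^{iS_{j-1}}D_j$. These two identities give

$$\varphi_k-(1+z_k)\varphi_{k-1}=\operatorname{cov}(e^{iS_{k-1}},D_k)=\sum_{j<k}\operatorname{cov}(e^{iS_{j-1}}D_j,D_k).$$

Therefore

$$\varphi_k-\psi_k=e^{z_k}(\varphi_{k-1}-\psi_{k-1})+(1+z_k-e^{z_k})\varphi_{k-1}+\sum_{j<k}\operatorname{cov}(e^{iS_{j-1}}D_j,D_k).$$

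Since $\operatorname{Re}z_k\le0$, we have $|e^{z_k}|\le1$ and, by Taylor's formula, $|1+z_k-e^{z_k}|\le|z_k|^2/2$. Also $|\varphi_{k-1}|\le1$. Induction on $k$ now gives (3.5). □

The point of (3.5) is that each covariance contains two small factors, $D_j$ and $D_k$. The rest of the past enters only through a factor of modulus 1, which affects no absolute moment.

We shall use the inequality of Davydov (1968) in the following form. If $F$ is a measurable function of the observations up to time $j$, $G$ is a measurable function of those from time $k>j$ on, and both have finite moments of order $2+\delta$, then

$$|\operatorname{cov}(F,G)|\le32\,\alpha^{1-\gamma}(k-j)\,\|F\|_{2+\delta}\|G\|_{2+\delta}.\tag{3.6}$$

For real r.v.'s this holds with the constant 8 [Hall and Heyde (1980), Corollary A.2]. The complex case follows by taking real and imaginary parts.

**Lemma 3.2.** *Assume the hypotheses of Theorem* 2.1. *For $1\le k\le n$, let $\xi_{nk}$ be a real measurable function of $(X_k,Y_k)$. Suppose that, for some finite $\mu$ and $\tau^2\ge0$,*

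$$|\xi_{nk}|\le Ca_nW_k,\qquad\sum_{k=1}^n\mathscr E\xi_{nk}\to\mu,\qquad\sum_{k=1}^n\mathscr E\xi_{nk}^2\to\tau^2.$$

*Then $\sum_{k=1}^n\xi_{nk}\to_d\mathcal N(\mu,\tau^2)$.*

*Proof.* Fix $t\in\mathbb R$, allow $C$ to depend on $t$, and apply Lemma 3.1 with $\xi_k=t\xi_{nk}$. Then $|D_k|\le|\xi_k|\le Ca_nW_k$.

For $j<k\le n$, we bound $\Gamma_{jk}=|\operatorname{cov}(e^{iS_{j-1}}D_j,D_k)|$ in two ways. By (3.3),

$$\Gamma_{jk}\le Ca_n^2\big[\mathscr E(W_jW_k)+\mathscr EW_j\,\mathscr EW_k\big]\le Ca_n^2.$$

By (3.6), (3.3) and $b_j\ge b_k\ge b_n$,

$$\Gamma_{jk}\le Ca_n^2\,\alpha^{1-\gamma}(k-j)\,\|W_j\|_{2+\delta}\|W_k\|_{2+\delta}\le Ca_n^2\,b_n^{-(2-\gamma)d}\,\alpha^{1-\gamma}(k-j),$$

because $2(1+\delta)/(2+\delta)=2-\gamma$. Use the first bound when $k-j<c_n$ and the second otherwise. Each lag occurs at most $n$ times, $na_n^2=b_n^d$, and $|z_k|\le Ca_n$. Hence the right-hand side of (3.5) is at most

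$$C\Big[c_nb_n^d+b_n^{-(1-\gamma)d}\sum_{l\ge c_n}\alpha^{1-\gamma}(l)+b_n^d\Big],$$

which tends to 0 by Assumptions B.4(i) and B.5.

It remains to find the limit of $\sum_kz_k$. Let $s=\min(2+\delta,3)$. For real $y$,

$$|e^{iy}-1-iy+y^2/2|\le\min(y^2,|y|^3)\le|y|^s.$$

Thus (3.3) and Assumption B.4(i) yield

$$\sum_{k=1}^n\Big|z_k-it\,\mathscr E\xi_{nk}+\frac{t^2}2\mathscr E\xi_{nk}^2\Big|\le Cna_n^sb_n^{-(s-1)d}=C(nb_n^d)^{1-s/2}\to0.$$

So $\sum_kz_k\to it\mu-t^2\tau^2/2$, and (3.5) gives

$$\mathscr E\exp\Big(it\sum_{k=1}^n\xi_{nk}\Big)\to\exp(it\mu-t^2\tau^2/2).$$

Lévy's continuity theorem finishes the proof. □

### 3.2. Proof of the convergence in (3.1)

Take $\xi_{nk}=a_nU_k$, so that $|\xi_{nk}|\le Ca_nW_k$. By (3.4) and Assumption B.4(iii),

$$\sum_{k=1}^n|\mathscr E\xi_{nk}|\le Ca_n\sum_{k=1}^nb_k^2\le C(nb_n^{d+4})^{1/2}\to0.$$

By (3.4) again, $b_k^d\mathscr EU_k^2=V+e_k$ with $e_k\to0$. Since $0<b_n/b_k\le1$ and $n^{-1}\sum_{k\le n}|e_k|\to0$, Assumption B.4(ii) gives

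$$\sum_{k=1}^n\mathscr E\xi_{nk}^2=\frac1n\sum_{k=1}^n\Big(\frac{b_n}{b_k}\Big)^d(V+e_k)\to\theta_dV.$$

Lemma 3.2 now yields (3.1).

### 3.3. Proof of the convergence in (3.2)

Take $\xi_{nk}=K_k(x_\nu)/n$. Since $1/n=a_n(nb_n^d)^{-1/2}\le Ca_n$, we again have $|\xi_{nk}|\le Ca_nW_k$. By (3.4) and (3.3), respectively,

$$\sum_{k=1}^n\mathscr E\xi_{nk}\to f(x_\nu),\qquad\sum_{k=1}^n\mathscr E\xi_{nk}^2\le\frac C{nb_n^d}\to0.$$

Lemma 3.2 with $\tau^2=0$ shows that $\hat f_n(x_\nu)$ converges in distribution, and therefore in probability, to the constant $f(x_\nu)$. This proves (3.2), and with it Theorem 2.1. □

## APPENDIX

### A.1. Proof of relation (3.3)

We first recall Bochner's lemma and its standard proof [cf. Parzen (1962), Theorem 1A]. If $L$ is $K$ or $K^2$, and $g$ is integrable on $\mathbb R^d$ and continuous at $x$, then

$$\int L(u)g(x-bu)\,du\to g(x)\int L(u)\,du\qquad\text{as }b\downarrow0.\tag{A.1.1}$$

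Indeed, for any $\eta>0$, the two sides differ by at most

$$\sup_{\|y\|\le\eta}|g(x-y)-g(x)|\int L+|g(x)|\int_{\|u\|>\eta/b}L+\eta^{-d}\|g\|_1\sup_{\|u\|>\eta/b}\|u\|^dL(u).$$

The last two terms tend to 0 as $b\downarrow0$ by Assumption B.3(i), and the first is small when $\eta$ is small.

The functions $f,w,v,h$ are integrable by Assumption B.1(ii), and they are continuous at each $x_\nu$. In particular,

$$\mathscr E\big[(1+|Y_k|^{2+\delta})K_k(x_\nu)\big]=\int K(u)(f+h)(x_\nu-b_ku)\,du\le C,\tag{A.1.2}$$

since these integrals are finite and converge as $k\to\infty$. For $1\le s\le2+\delta$, the boundedness of $K$ gives

$$W_k^s\le Cb_k^{-(s-1)d}(1+|Y_k|^{2+\delta})\sum_\nu K_k(x_\nu).$$

The first part of (3.3) follows on taking expectations.

For the second part, condition on $(Y_j,Y_k)$. Assumption B.2(i) and $\int K=1$ give $\mathscr E[K_j(x)K_k(x')\mid Y_j,Y_k]\le C$ for all $x,x'$. Hence

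$$\mathscr E(W_jW_k)\le C\,\mathscr E\big[(1+|Y_j|)(1+|Y_k|)\big]\le C\,\mathscr E(1+|Y_1|)^2<\infty.\qquad\square$$

### A.2. Proof of relation (3.4)

The first assertion is (A.1.1) with $L=K$ and $g=f$.

For the second, let $g=w-m_\nu f$. Then $g(x_\nu)=0$, so Assumption B.2(iii) and Taylor's formula give

$$|g(x_\nu-b_ku)+b_k\,u\cdot\nabla g(x_\nu)|\le Cb_k^2\|u\|^2.$$

By Assumption B.3(ii),

$$\big|\mathscr E[(Y_k-m_\nu)K_k(x_\nu)]\big|=\Big|\int K(u)g(x_\nu-b_ku)\,du\Big|\le Cb_k^2.$$

Summing over $\nu$ gives $|\mathscr EU_k|\le Cb_k^2$.

For the third, expand $U_k^2$. By (A.1.1), the diagonal terms satisfy

$$\begin{aligned}b_k^d\,\mathscr E\big[(Y_k-m_\nu)^2K_k^2(x_\nu)\big]&=\int K^2(u)\,(v-2m_\nu w+m_\nu^2f)(x_\nu-b_ku)\,du\\&\to\Big[v(x_\nu)-\frac{w^2(x_\nu)}{f(x_\nu)}\Big]\int K^2(u)\,du.\end{aligned}$$

If $\nu\ne\nu'$, then $X_k$ lies at distance at least $\eta=\|x_\nu-x_{\nu'}\|/2>0$ from one of the two points. Therefore

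$$b_k^dK_k(x_\nu)K_k(x_{\nu'})\le\varepsilon_k\big[K_k(x_\nu)+K_k(x_{\nu'})\big],\qquad\varepsilon_k=\sup_{\|u\|\ge\eta/b_k}K(u)\to0.$$

Since $|Y_k-m_\nu|\,|Y_k-m_{\nu'}|\le C(1+|Y_k|^{2+\delta})$, relation (A.1.2) shows that the corresponding cross term in $b_k^d\mathscr EU_k^2$ is $O(\varepsilon_k)$. Hence $b_k^d\mathscr EU_k^2\to V$. □

### A.3. Proof of the last assertion in Remark 2.1

This section is not used in the proof of Theorem 2.1. Its only purpose is to cover the literal wording of Assumption A.4(ii) of RT. The argument is Karamata's; see Bingham, Goldie and Teugels (1987), Chapter 1.

Suppose that $b_n\downarrow0$, that B.4(iii) holds, and that $n^{-1}\sum_{k\le n}(b_n/b_k)^{\lambda d}\to\theta$ for some $\lambda\in[1,3)$. By B.4(iii), $b_k/b_n\le C$ for at least half of the indices $k\le n$, so $\theta>0$.

Put $u_n=b_n^{-\lambda d}$ and $T_n=u_1+\dots+u_n$. Then $T_n\sim\theta nu_n$, and so

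$$\log(T_n/T_{n-1})=-\log(1-u_n/T_n)\sim\frac1{\theta n}.$$

For $0<t\le1$, summation gives $T_{\lceil tn\rceil}/T_n\to t^{1/\theta}$, and hence $u_{\lceil tn\rceil}/u_n\to t^{1/\theta-1}$. The latter ratios are at most 1, so by bounded convergence

$$\frac1n\sum_{k=1}^n\Big(\frac{b_n}{b_k}\Big)^d=\int_0^1\Big(\frac{u_{\lceil tn\rceil}}{u_n}\Big)^{1/\lambda}dt\to\int_0^1t^{(1/\theta-1)/\lambda}\,dt.$$

Thus B.4(ii) holds. □
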